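\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ran}{ran}
\allowdisplaybreaks

\title{Sharp Thresholds for Learning Quantum Channels\\ of Arbitrary Choi Rank in Diamond Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that learning an arbitrary quantum channel with input dimension $d_A$ and output dimension $d_B$ to diamond distance $\eps$ takes $(\kappa+o(1))\,d_A^2d_B^2/\eps^2$ queries as $\eps\to0$ and $d_B\to\infty$, uniformly in $d_A$. The universal constant $\kappa$ is given by a random matrix formula and satisfies $1\le\kappa<1.144$. Below this threshold every coherent algorithm has vanishing success probability, and above it two rounds of parallel queries succeed with probability tending to one. We also find the leading constant for every Choi rank $r$ proportional to $d_Ad_B$. More generally, if the estimate may be any Hermiticity-preserving map, a sharp threshold exists throughout the range $d_A<rd_B$, even for qubit outputs, and we give a variational formula for it. The best previous bounds determine the query complexity only up to a constant factor.
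\end{abstract}

\section{Introduction}\label{sec:intro}

A channel with input dimension $d_A$, output dimension $d_B$ and Choi rank at most $r$ can be learned to diamond distance $\eps$, with probability $2/3$, from $O(d_Ad_Br/\eps^2)$ queries \cite{MB,CYZ}. Oufkir and Girardi \cite{OG} proved the lower bound
\[
N=\Omega\left(\frac{d_Ad_Br}{\eps^2\log(d_Br/\eps)}\right)\qquad\text{for } d_A\le rd_B/2,
\]
and its analogue with $\eps$ in place of $\eps^2$ for $d_A=rd_B$. The logarithms were removed in \cite{CZY,CGO}, and Chen and Oufkir treated the remaining parameters. By \cite[Corollary 1.3]{CO}, for $d_B\ge2$, $r\le d_Ad_B$ and small $\eps$, the query complexity is
\begin{equation}\label{eq:known}
N=\Theta\left(\frac{d_Ad_Br}{\eps^2}\right)\qquad\text{whenever } d_A<rd_B .
\end{equation}
For $d_A=rd_B$ it is $\Theta(d_A^2/\eps)$ \cite{CGO,HLY}, and the dependence on a small failure probability is also known up to constants \cite{SH}.

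Our goal is to replace \eqref{eq:known} by an asymptotic equality with a strong converse. For channels with no rank promise, Theorem~\ref{thm:main} shows that the optimal success probability jumps from $o(1)$ to $1-o(1)$ at
\begin{equation}\label{eq:new}
N=(\kappa+o(1))\,\frac{d_A^2d_B^2}{\eps^2},\qquad 1\le\kappa\le\frac{64\sqrt[3]{4}}{9\pi^2}<1.144,
\end{equation}
as $\eps\to0$ and $d_B\to\infty$. More generally, as $\eps\to0$ and $d_Ad_B\to\infty$, the jump occurs at
\begin{equation}\label{eq:new2}
N=\frac{1+o(1)}{\eps^2}\times\begin{cases}
\Lambda(d_A,d_B,r)^2&\text{whenever } d_A<rd_B,\\
\Gamma(d_Ad_B,r)^2&\text{when } d_B\to\infty\text{ and } r=\Omega(d_Ad_B).
\end{cases}
\end{equation}
The constants are defined in \eqref{eq:Lambda} and \eqref{eq:Gamma}. The second is the largest expected trace norm in an explicit family of Gaussian matrices. No relation between $\eps$ and the dimensions is assumed. In the first line of \eqref{eq:new2} our algorithm outputs a Hermiticity-preserving map. In the second line, and in \eqref{eq:new}, it outputs a channel, and the lower bound holds already for the trace distance between Choi states. In that regime, accuracy on the worst input thus costs no more, to leading order, than accuracy on the maximally entangled input.

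The lower bound has two steps. First we show that, for a suitable prior, the posterior left by any algorithm reduces to the heterodyne statistics of a bosonic state (Theorem~\ref{thm:gen-LB}). Then we minimise the error over all such statistics near a channel that discards its input. The algorithms send Gaussian states of light through a dilation of the channel. To reach $\Gamma$, they use an input, obtained from a fixed point theorem, that spreads the error evenly over the input space.

Several ingredients come from earlier work. Access to a dilation is provided by \cite{GMZ}; see also \cite{CYZ}. The polynomial method was applied to channel learning in \cite{GMZ}. Chen and Oufkir \cite{CO} used the range of a dilation as the hard parameter, and showed that the error inside the range has Heisenberg scaling in the Hilbert--Schmidt norm. Arrays of bosonic modes underlie the isometry learning algorithm of \cite{SH}. The Gaussian model behind $\Gamma$ is that of local asymptotic normality for states in fixed dimension \cite{KG}, and the measurements we use on it are standard \cite{Holevo}. Lemma~\ref{lem:anderson} adapts a correlation inequality of Barthe and Cordero-Erausquin \cite{BC}, and Lemma~\ref{lem:balance} starts from a bound on the diamond norm found in \cite{NPPZ}.

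The rest of this section contains definitions. Section~\ref{sec:LB} proves the general lower bound and Section~\ref{sec:sharp} proves the main theorem. The technical lemmas are proved in the appendices.

\subsection{Notation}

We abbreviate
\[
d=d_A,\qquad D=rd_B,\qquad n=d_Ad_B,\qquad \delta=\eps^{3/5}.
\]
Asymptotic statements refer to an arbitrary sequence of parameters with
\begin{equation}\label{eq:regime}
d_B\ge2,\qquad r\le n,\qquad d<D,\qquad \eps\to0,\qquad n\to\infty .
\end{equation}
Then $D\to\infty$, $\delta^2=o(\eps)$ and $\delta^{-3}=o(\eps^{-2})$. Implicit constants may depend on quantities declared fixed, but not on the unknown channel.

The operator, trace and Hilbert--Schmidt norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. The standard Gaussian measure $\gamma$ on $\C^m$ has density $\pi^{-m}e^{-|z|^2}$. A \emph{Ginibre} matrix is a random matrix with law $\gamma$. If it has size $a\times b$, its norm is $O(\sqrt{a+b})$, both in expectation and with probability $1-e^{-(a+b)}$. We often use the following consequence of Jensen's inequality: for centred Gaussian vectors $Y,Y'$ in a real vector space,
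\begin{equation}\label{eq:compare}
\operatorname{Cov}Y\le\operatorname{Cov}Y'\quad\Longrightarrow\quad \E\varphi(Y)\le\E\varphi(Y')\ \text{ for every convex }\varphi .
\end{equation}

\subsection{Quantum channels and their representations}

Let $\cC$ be the set of channels from $\cH_A$ to $\cH_B$ of Choi rank at most $r$, and let $\cH_E=\C^r$. For linear maps $V,Y:\cH_A\to\cH_B\otimes\cH_E$, put
\[
\Phi_V=\Tr_E[V\cdot V^\dagger],\qquad \dot\Phi_V[Y]=\Tr_E[Y\cdot V^\dagger+V\cdot Y^\dagger].
\]
The elements of $\cC$ are the maps $\Phi_V$ with $V$ an isometry, called a \emph{dilation}. The diamond norm $\|\Psi\|_\diamond$ of a Hermiticity-preserving map is the supremum of $\|(\mathrm{Id}\otimes\Psi)(\omega)\|_1$ over states $\omega$, with no factor $1/2$. For an isometry $V$,
\begin{equation}\label{eq:expand}
\Phi_{V+Y}=\Phi_V+\dot\Phi_V[Y]+\Phi_Y,\qquad \|\dot\Phi_V[Y]\|_\diamond\le2\|Y\|,\qquad\|\Phi_Y\|_\diamond\le\|Y\|^2 .
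\end{equation}
Error terms are measured in operator norm for matrices and in diamond norm for maps.

The Choi matrix of $\Psi$ is $C_\Psi=\sum_{a,a'}\ket a\bra{a'}\otimes\Psi(\ket a\bra{a'})$, and we write $\|\Psi\|_{\rm Choi}=\|C_\Psi\|_1/d\le\|\Psi\|_\diamond$. Let $\wt Y$ be the $n\times r$ matrix with entries $\wt Y_{(a,i),e}=\bra{i,e}Y\ket a$. The Choi matrices of $\Phi_V$ and $\dot\Phi_V[Y]$ are $\wt V\wt V^\dagger$ and $\wt Y\wt V^\dagger+\wt V\wt Y^\dagger$.

\subsection{Noise ensembles and the threshold constants}

A random vector in $\C^m$ is \emph{Husimi} if its density with respect to $\gamma$ has the form $\sum_j|f_j|^2$ with $f_j$ entire. Equivalently, it is the outcome of heterodyne detection on some state of $m$ bosonic modes.

Given an isometry $V$, call $(\rho,\Xi,Z)$ \emph{admissible for $V$} if $\rho$ is an invertible state on $\cH_A$, $\Xi$ is a Hermiticity-preserving map, and $Z$ is a Husimi vector in the space $\{Z\in\C^{D\times d}:V^\dagger Z=0\}$ with the Hilbert--Schmidt inner product. These three objects will represent the average input, an offset and the noise of an algorithm. Define
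\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda(d_A,d_B,r)=\sup_V\ \inf_{(\rho,\Xi,Z)}\ \E\big\|\dot\Phi_V[Z\rho^{-1/2}]-\Xi\big\|_\diamond .
\end{equation}

For a probability vector $\lambda$ on $[n]$, let $X_\lambda$ be the $n\times n$ Hermitian matrix whose entries on and above the diagonal are independent centred Gaussians, real on the diagonal and circular complex elsewhere, with
\[
\E|(X_\lambda)_{pq}|^2=\max\{\lambda_p,\lambda_q\}.
\]
Define
\begin{equation}\label{eq:Gamma}
\Gamma=\Gamma(n,r)=\max_{|\operatorname{supp}\lambda|\le r}\E\|X_\lambda\|_1 .
\end{equation}
We have $\E\|X_\lambda\|_2^2\le2n$, so $\Gamma\le\sqrt2\,n$. If $\lambda$ is uniform on $r$ points, then $X_\lambda$ has an $r\times r$ principal block from the Gaussian unitary ensemble (GUE) with variance $1/r$, so $\Gamma=\Omega(r)$. In particular, $\Gamma=\Theta(n)=\Theta(\sqrt{dD})$ when $r=\Omega(n)$.

\subsection{The coherent query model}

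A coherent algorithm applies $\Phi$ at most $N$ times, with arbitrary quantum operations and memory in between, and outputs a Hermiticity-preserving map $\hat\Phi$. Its \emph{success probability} is $\inf_{\Phi\in\cC}\Pp(\|\hat\Phi-\Phi\|_\diamond\le\eps)$. Every such algorithm is described by a measure $T$ with positive semidefinite values \cite{CDP}:
\begin{equation}\label{eq:tester}
\Pp(\hat\Phi\in S)=\Tr\big[T(S)\,C_\Phi^{\otimes N}\big].
\end{equation}
Our lower bounds use only \eqref{eq:tester}. They therefore also cover strategies with indefinite causal order, and of course algorithms that must output a channel.

\subsection{Bosonic probes}\label{sec:probes}

By \cite[Theorem 1]{GMZ}, there is a procedure, independent of $\Phi\in\cC$, that turns $j$ parallel queries to $\Phi$ into one use of $\E[V^{\otimes j}\cdot V^{\dagger\otimes j}]$. Here $V$ is the \emph{random dilation}, that is, a fixed dilation followed by a Haar unitary on $\cH_E$.

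A \emph{probe} is a unit vector $\bigoplus_j\psi_j$ in the bosonic Fock space over $\cH_A\otimes\C^m$. We arrange its modes as a $d\times m$ matrix. To send it, draw a photon number $j$ with probability $\|\psi_j\|^2$ and apply the above procedure to $\psi_j/\|\psi_j\|$. This costs $j$ parallel queries. The law of $V$ is invariant under phases, so the resulting state equals the average over $V$ of the pure state $\bigoplus_j(V\otimes\id)^{\otimes j}\psi_j$. We may thus analyse any measurement as if $V$ were drawn first and this pure state were received.

The received state is the image of the probe under passive linear optics. If the Wigner function of the probe is the law of a Gaussian matrix $S$, that of the received state is the law of
\begin{equation}\label{eq:wigner}
VS+(\id-VV^\dagger)G/\sqrt2,\qquad G\text{ an independent Ginibre matrix}.
\end{equation}
In particular, a coherent state of mean $\alpha$ becomes a coherent state of mean $V\alpha$. To respect a query budget, we stop and return a default answer if the photon numbers drawn exceed it. This changes the law of the output by at most the probability of stopping.

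\section{A general lower bound on channel learning}\label{sec:LB}

The following theorem turns a bound on the expected error under Husimi noise into a strong converse, with no loss in the constant.

\begin{thm}[General lower bound]\label{thm:gen-LB}
Assume \eqref{eq:regime} and fix $\eta\in(0,1)$. Let $\|\cdot\|_\star$ be $\|\cdot\|_\diamond$ or $\|\cdot\|_{\rm Choi}$, let $V_0$ be an isometry, and let $\ell=\Theta(\sqrt{dD})$. Suppose that
\begin{equation}\label{eq:hyp}
\E\big\|\dot\Phi_{V_0}[Z\rho^{-1/2}]-\Xi\big\|_\star\ge\ell\qquad\text{for all $(\rho,\Xi,Z)$ admissible for }V_0 .
\end{equation}
Then every algorithm with $N\le(1-\eta)\ell^2/\eps^2$ queries satisfies
\[
\inf_{\Phi\in\cC}\Pp\big(\|\hat\Phi-\Phi\|_\star\le\eps\big)=o(1).
\]
\end{thm}

We need four lemmas. The first three are proved in Appendix~\ref{app:husimi} and the fourth in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:closure}
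The class of Husimi vectors is preserved by:
\begin{enumerate}
\item[(a)] unitary maps, translations, conditioning on some coordinates, and adjoining independent standard Gaussian coordinates;
\item[(b)] invertible linear maps whose singular values are all at least $1$;
\item[(c)] replacing two coordinates $z_1,z_2$ by the single coordinate $z_1+\beta\bar z_2$, where $0\le\beta\le1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:tail}
Let $\psi:\C^m\to[0,\infty)$ be $L$-Lipschitz, and let $\mu$ be the infimum of $\E\psi(z)$ over Husimi vectors $z$. Every Husimi vector satisfies
\[
\Pp(\psi(z)\le\mu-t)\le\frac{L^2}{4t^2}\qquad(t>0),
\]
and some Husimi vector satisfies $\Pp(\psi(z)\ge\mu+t)\le2L/t$ for all $t>0$.
\end{lemma}

Below, polynomials are holomorphic polynomials in the matrix entries, and $\mathrm dV$ is the Haar measure on $D\times d$ isometries.

\begin{lemma}\label{lem:transfer}
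Let $V$ have law $|f|^2\mathrm dV$, where $f$ is a homogeneous polynomial of degree $m$. There is a Husimi matrix $Q\in\C^{D\times d}$ such that $\ran Q$ has the same law as $\ran V$, and $\|Q\|_2^2$ has mean and variance $m+dD$.
\end{lemma}

\begin{lemma}\label{lem:local}
There are a probe with mean photon number $O(dD\delta^{-3})$ and a measurement of the received state with the following property. For every value $V$ of the random dilation, the outcome is an isometry $\hat V$ such that, with probability $1-o(1)$,
\[
\hat V-V=O(\delta),\qquad \hat V^\dagger V=\id+O(\delta^2).
\]
\end{lemma}

By Markov's inequality, with probability $1-o(1)$ this probe uses at most $N_0=dD\eps^{-19/10}=o(dD/\eps^2)$ queries.

\begin{proof}[Proof of Theorem~\ref{thm:gen-LB}]
Adding idle queries, we may take $N=\lfloor(1-\eta)\ell^2/\eps^2\rfloor$. Then $N_0+dD=o(N)$.

\emph{The prior.} Let $W$ be a Haar isometry. Apply Lemma~\ref{lem:local}, with budget $N_0$, to the rank-one channel $W\cdot W^\dagger$ with output space $\C^D$. Its random dilation is $W$ times a phase. Given the outcome $\hat V$, choose measurably a unitary $U_{\hat V}$ with $U_{\hat V}\hat V=V_0$, and set $V=U_{\hat V}W$. We run the algorithm on $\Phi_V$ and bound its average success probability.

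With probability $1-o(1)$ there is a phase $\phi$ such that
\begin{equation}\label{eq:good}
e^{i\phi}V=V_0+O(\delta),\qquad e^{i\phi}V_0^\dagger V=\id+O(\delta^2).
\end{equation}
With respect to a fixed measure, the density $p(\hat V\,|\,W)$ is a sum over $j\le N_0$ of positive semidefinite Hermitian forms in $W^{\otimes j}$. By invariance of the Haar measure, the density of $V$ is the integral of $p(\hat V\,|\,U_{\hat V}^\dagger V)$ over $\hat V$, which is again such a sum. It is therefore a finite sum of terms $|f|^2$ with $f$ homogeneous of degree at most $N_0$.

\emph{Linearisation.} When $V_0^\dagger V$ is invertible, put
\[
\Delta(V)=(\id-V_0V_0^\dagger)V(V_0^\dagger V)^{-1}.
\]
This formula makes sense for general $D\times d$ matrices and depends only on the range. On the event \eqref{eq:good} we have $\Delta(V)=O(\delta)$ and $e^{i\phi}V=V_0+\Delta(V)+O(\delta^2)$. By \eqref{eq:expand}, success then implies
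\begin{equation}\label{eq:event}
\big\|\dot\Phi_{V_0}[\Delta(V)]-(\hat\Phi-\Phi_{V_0})\big\|_\star\le\eps+O(\delta^2)=(1+o(1))\eps .
\end{equation}
It remains to show that \eqref{eq:event} has probability $o(1)$.

\emph{The posterior.} Let $T(\hat\Phi)$ denote the density of $T$ with respect to the measure $\Tr T$. By \eqref{eq:tester}, the likelihood of the output is $\|T(\hat\Phi)^{1/2}\wt V^{\otimes N}\|_2^2$. Given $\hat\Phi$, the law of $V$ is thus a mixture of laws $|f|^2\mathrm dV$ with $f$ homogeneous of degree at most $N+N_0$.

Fix $\hat\Phi$ and one component of this mixture. By Lemma~\ref{lem:transfer}, we can replace $\Delta(V)$ in \eqref{eq:event} by $\Delta(Q)=Q_2Q_1^{-1}$, where $Q$ is Husimi and
\[
Q_1=V_0^\dagger Q,\qquad Q_2=(\id-V_0V_0^\dagger)Q .
\]
By Chebyshev's inequality, $\|Q_1\|_2^2\le\|Q\|_2^2\le(1+\eta/2)N$ with probability $1-o(1)$. Condition on such a value of $Q_1$, which is almost surely invertible. Let $M=(1+\eta)N$ and define the state $\rho$ by
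\[
M\rho=Q_1Q_1^\dagger+\frac{M-\|Q_1\|_2^2}{d}\,\id,\qquad\text{so that}\quad\rho\ge\frac{\eta}{4d}\,\id .
\]
Since $M\rho\ge Q_1Q_1^\dagger$, all singular values of $Q_1^{-1}(M\rho)^{1/2}$ are at least $1$. By Lemma~\ref{lem:closure}(a,b), the matrix $Z=Q_2Q_1^{-1}(M\rho)^{1/2}$ is conditionally Husimi in $\{Z:V_0^\dagger Z=0\}$.

\emph{Conclusion.} With $\Xi=\sqrt M(\hat\Phi-\Phi_{V_0})$, the event \eqref{eq:event} implies
\[
\psi(Z):=\big\|\dot\Phi_{V_0}[Z\rho^{-1/2}]-\Xi\big\|_\star\le(1+o(1))\eps\sqrt M\le(1+o(1))\sqrt{1-\eta^2}\,\ell .
\]
By \eqref{eq:expand}, $\psi$ is Lipschitz with constant $4\sqrt{d/\eta}$. By \eqref{eq:hyp}, its expectation under every Husimi law is at least $\ell$. Lemma~\ref{lem:tail} bounds the probability of the last display by $O(d/\ell^2)=O(1/D)=o(1)$. All estimates are uniform in the variables on which we conditioned, so the theorem follows.
\end{proof}

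\section{Sharp thresholds}\label{sec:sharp}

To identify the threshold at high Choi rank we need a hard base point $V_0$ for Theorem~\ref{thm:gen-LB}, and a good input at every base point.

\medskip\noindent\textbf{A hard base point.}
We take a channel that discards its input and prepares a suitable mixed state. It is analysed in Appendix~\ref{app:hard}.

\begin{lemma}\label{lem:hard}
If $r\ge d$, there is an isometry $V_0$ satisfying \eqref{eq:hyp} for $\|\cdot\|_{\rm Choi}$ with $\ell=\Gamma-3n/\sqrt{d_B}$.
\end{lemma}

\noindent\textbf{A balanced input.}
Let $V_0$ be any isometry, let $\rho$ be an invertible state, and put $K=V_0\rho^{1/2}$. Choose orthonormal bases of $\C^n$ and $\C^r$ in which $\wt K$ is diagonal with entries $\sqrt{\lambda_1}\ge\dots\ge\sqrt{\lambda_r}$, and put $\lambda_p=0$ for $p>r$. Then $\lambda$ is a probability vector. Define a random $Y$ by letting $\wt Y$ have independent entries in these bases: standard complex Gaussians below the diagonal, centred real Gaussians of variance $1/4$ on it, and zeros above it. Then
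\begin{equation}\label{eq:XY}
X=\wt Y\wt K^\dagger+\wt K\wt Y^\dagger
\end{equation}
has the law of $X_\lambda$ in this basis. The covariance of $Y$ is at most that of a Ginibre matrix.

For a Hermitian $n\times n$ matrix $H$, let $\Psi_H$ be the map with Choi matrix $((\rho^{\mathsf T})^{-1/2}\otimes\id)H((\rho^{\mathsf T})^{-1/2}\otimes\id)$. For every $D\times d$ matrix $R$ we have
\begin{equation}\label{eq:Psi}
\Psi_{\wt R\wt K^\dagger+\wt K\wt R^\dagger}=\dot\Phi_{V_0}[R\rho^{-1/2}] .
\end{equation}

\begin{lemma}\label{lem:balance}
Fix $\theta\in(0,1)$. For every isometry $V_0$ there is a state $\rho\ge\theta\id/d$, depending only on $\Phi_{V_0}$, such that
\[
\E\Big(\|\Psi_X\|_\diamond-\frac{\Gamma}{1-\theta}\Big)_+=O\Big(\frac{n}{\sqrt{d_B}}\Big).
\]
\end{lemma}

This is proved in Appendix~\ref{app:balance}. The last ingredient, proved in Appendix~\ref{app:kappa}, concerns the constant at full rank.

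\begin{lemma}\label{lem:kappa}
The limit $\kappa=\lim_{n\to\infty}\Gamma(n,n)^2/n^2$ exists, and $1\le\kappa\le64\sqrt[3]4/(9\pi^2)$.
\end{lemma}

We can now state and prove the main result.

\begin{thm}[Sharp threshold for channel learning]\label{thm:main}
Let $d_B\ge2$, $r\le d_Ad_B$ and $d_A<rd_B$. Let $\eps\to0$ and $d_Ad_B\to\infty$ at arbitrary rates, and fix $\eta\in(0,1)$.
\begin{enumerate}
\item[(i)] Every coherent algorithm with at most $(1-\eta)\Lambda^2/\eps^2$ queries has success probability $o(1)$. Some algorithm with at most $(1+\eta)\Lambda^2/\eps^2$ queries, made in two parallel rounds, has success probability $1-o(1)$.
\item[(ii)] If $d_B\to\infty$ and $r=\Omega(d_Ad_B)$, both statements hold with $\Gamma(d_Ad_B,r)$ in place of $\Lambda$. The lower bound then holds even for error $\eps$ in $\|\cdot\|_{\rm Choi}$, and the algorithm outputs a channel of Choi rank at most $r$.
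\item[(iii)] If $d_B\to\infty$ and there is no rank promise, the threshold is $(\kappa+o(1))\,d_A^2d_B^2/\eps^2$, where $1\le\kappa<1.144$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\ell=\Theta(\sqrt{dD})$, to be specified, and put $M=(1+\eta/2)\ell^2/\eps^2$ and $\theta=\eta/8$. Note that
\begin{equation}\label{eq:slack}
\frac{\ell}{(1-\theta)\sqrt M}=c_\eta\,\eps\qquad\text{with a constant }c_\eta<1 .
\end{equation}

\emph{The two rounds.} Both algorithms make their queries as follows. The first round sends the probe of Lemma~\ref{lem:local} and yields an isometry $V'$, from which we choose a state $\rho$. (We round $V'$ to a finite $\delta$-net, so that all choices depending on it are measurable.) The second round sends the tensor product of the same probe and the coherent state of mean $\sqrt M\rho^{1/2}$. The photon number of the latter is Poisson with mean $M$. Hence, with probability $1-o(1)$, the total number of queries is at most $2N_0+(1+o(1))M\le(1+\eta)\ell^2/\eps^2$.

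Let $V$ be the random dilation of the second round. Measuring the first tensor factor gives $\hat V$ as in Lemma~\ref{lem:local}. Let $V_0$ be a point nearest to $\hat V$ among the isometries $(\id\otimes U)V'$ with $U$ unitary on $\cH_E$. The dilations in the two rounds differ by such a unitary, so with probability $1-o(1)$
\begin{equation}\label{eq:aligned}
V_0-V=O(\delta),\qquad V_0^\dagger(\hat V-V)=(V_0-\hat V)^\dagger(\hat V-V)+\id-\hat V^\dagger V=O(\delta^2).
\end{equation}
We condition on values of $V$, $V'$, $\hat V$ for which this holds. By \eqref{eq:expand} and $\dot\Phi_{V_0}[V_0]=2\Phi_{V_0}$,
\begin{equation}\label{eq:linear}
\Phi=\dot\Phi_{V_0}[V]-\Phi_{V_0}+o(\eps).
\end{equation}
We still hold the coherent state of mean $\alpha=\sqrt M\,V\rho^{1/2}$. The two algorithms differ in the choice of $\rho$ and in how they measure this state.

\medskip
\emph{The algorithm for (i).} Suppose that $\ell\ge\Lambda$. Take a triple $(\rho_0,\Xi_0,Z_0)$ admissible for $V'$ whose value in \eqref{eq:Lambda} is at most $\ell+1$. Put
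\[
\rho=(1-\theta)\rho_0+\theta\id/d,\qquad\Xi=\Xi_0/\sqrt{1-\theta}.
\]
The matrix $Z_0\rho_0^{-1/2}\rho^{1/2}/\sqrt{1-\theta}$ is Husimi by Lemma~\ref{lem:closure}(b). Moreover, $\dot\Phi_{V'}[Z]$ does not change when the same unitary on $\cH_E$ is applied to $V'$ and $Z$. Therefore the function
\[
\psi(Z)=\|\dot\Phi_{V_0}[Z\rho^{-1/2}]-\Xi\|_\diamond\qquad\text{on }\{Z:V_0^\dagger Z=0\}
\]
has expectation at most $(\ell+1)/\sqrt{1-\theta}$ under some Husimi law. Its Lipschitz constant is at most $2\sqrt{d/\theta}=o(\ell)$. By Lemma~\ref{lem:tail}, there is a Husimi vector $Z$ with $\psi(Z)\le\ell/(1-\theta)$ with probability $1-o(1)$.

Let $\tau$ be a state whose heterodyne outcome is $-Z$. Measure the modes in $\{Z:V_0^\dagger Z=0\}$ with the POVM formed by all displacements of $\tau$ \cite{Holevo}. On a coherent state $\ket\zeta$ its outcome $y$ has density proportional to $\bra{\zeta-y}\tau\ket{\zeta-y}$. In our case the outcome is thus distributed as $y=(\id-V_0V_0^\dagger)\alpha+Z$. By \eqref{eq:aligned},
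\[
W:=V_0V_0^\dagger\hat V+y\rho^{-1/2}/\sqrt M=V+Z\rho^{-1/2}/\sqrt M+O(\delta^2).
\]
Output $\hat\Phi=\dot\Phi_{V_0}[W]-\Phi_{V_0}-\Xi/\sqrt M$. By \eqref{eq:linear} the error is at most $\psi(Z)/\sqrt M+o(\eps)$. By \eqref{eq:slack} this is at most $\eps$ with probability $1-o(1)$.

\medskip
\emph{Proof of (i).} Taking $\rho=\id/d$, $\Xi=0$ and $Z$ Ginibre in \eqref{eq:Lambda} gives $\Lambda=O(\sqrt{dD})$. Suppose that $\Lambda=o(\sqrt{dD})$ along a subsequence. Then the algorithm applies with $\ell=c\sqrt{dD}$ for every fixed $c>0$. Replacing its output by a nearest element of $\cC$, we would learn to error $2\eps$ with at most $2c^2dD/\eps^2$ queries, contradicting \eqref{eq:known}. Thus $\Lambda=\Theta(\sqrt{dD})$, and $\ell=\Lambda$ gives the upper bound. The lower bound is Theorem~\ref{thm:gen-LB} with $\eta/2$ in place of $\eta$, with $\ell=\Lambda-1$, and with a nearly optimal $V_0$ in \eqref{eq:Lambda}.

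\medskip
\emph{Proof of (ii).} Here $\Gamma=\Theta(n)=\Theta(\sqrt{dD})$, and eventually $r\ge d$. The lower bound follows from Lemma~\ref{lem:hard} and Theorem~\ref{thm:gen-LB}, again with $\eta/2$.

For the upper bound take $\ell=\Gamma$, and choose $\rho$ by Lemma~\ref{lem:balance}. This can be done after the first round because $\Phi_{V_0}=\Phi_{V'}$. In the bases that diagonalise $\wt K$, let $a_{pq}$ be the annihilation operator of the received mode with mean $\wt\alpha_{pq}$. Take further modes $e_{pq}$ in the vacuum. For $q\le r$ and $q<p\le n$, measure
\[
\sqrt{\lambda_q}\,(a_{qq}+a_{qq}^\dagger)\qquad\text{and}\qquad\sqrt{\lambda_q}\,a_{pq}+\sqrt{\lambda_p}\,a_{qp}^\dagger+\sqrt{\lambda_q-\lambda_p}\,e_{pq}^\dagger ,
\]
omitting the middle term if $p>r$. These operators act on disjoint sets of modes. Each is normal, since $\lambda_q-\lambda_p-(\lambda_q-\lambda_p)=0$, so they can be measured together. The outcomes are independent Gaussians, centred at the entries of $\wt\alpha\wt K^\dagger+\wt K\wt\alpha^\dagger$. The first kind is real with variance $\lambda_q$. The second is circular with variance $\frac12(\lambda_q+\lambda_p+\lambda_q-\lambda_p)=\lambda_q$. We have therefore obtained the matrix $H=\wt\alpha\wt K^\dagger+\wt K\wt\alpha^\dagger+X$, with $X$ as in \eqref{eq:XY}. By \eqref{eq:Psi} and \eqref{eq:linear},
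\[
\hat\Psi:=\Psi_H/\sqrt M-\Phi_{V_0}=\Phi+\Psi_X/\sqrt M+o(\eps).
\]
Lemma~\ref{lem:balance}, Markov's inequality and \eqref{eq:slack} give $\|\hat\Psi-\Phi\|_\diamond\le(c_\eta+o(1))\eps$ with probability $1-o(1)$.

We output an element of $\cC$ nearest to $\hat\Psi$. It suffices to show that, with probability $1-o(1)$, some element of $\cC$ lies within $o(\eps)$ of $\hat\Psi$. Put $R=Y\rho^{-1/2}/\sqrt M$. By \eqref{eq:compare},
\[
\E\|R\|=O(\sqrt{dD/M})=O(\eps),\qquad\E\|V^\dagger R\|=O(d/\sqrt M)=O(\eps/d_B)=o(\eps).
\]
So, with probability $1-o(1)$, we have $(V+R)^\dagger(V+R)=\id+o(\eps)$ and, by \eqref{eq:expand} and \eqref{eq:aligned},
\[
\Phi_{V+R}=\Phi+\dot\Phi_{V_0}[R]+o(\eps)=\hat\Psi+o(\eps).
\]
The isometry in the polar decomposition of $V+R$ is within $o(\eps)$ of $V+R$, and it gives the required channel.

\medskip
Part (iii) is the case $r=n$ of (ii), combined with Lemma~\ref{lem:kappa}.
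\end{proof}

\section{Conclusion}

At small error and in high dimension, channel learning has a sharp threshold whenever $d_A<rd_B$, and two rounds of queries attain it. For large output dimension and no rank promise the threshold is $\kappa\,d_A^2d_B^2/\eps^2$, with $1\le\kappa<1.144$. This sharpens the $1/\eps^2$ lower bounds of \cite{OG,CZY,CGO,CO} and the upper bounds of \cite{MB,CYZ}.

Our results do not cover the boundary $d_A=rd_B$, or the exact threshold at a fixed $\eps$. Outside the range of Theorem~\ref{thm:main}(ii) we have not evaluated $\Lambda$, nor shown that an algorithm whose output is a channel attains the same constant. It would be interesting to compute $\Lambda$ for qubit outputs, and to know whether one round suffices for \eqref{eq:new}.

\appendix

\section{Husimi vectors}\label{app:husimi}

We use the orthonormal basis of $L^2(\gamma)$ formed by the complex Hermite polynomials $h_{\alpha\beta}$, where $\alpha,\beta$ are multi-indices. Under rotations of the coordinates $h_{\alpha\beta}$ transforms like $z^\alpha\bar z^\beta$, and
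\begin{equation}\label{eq:hermite}
\partial_jh_{\alpha\beta}=\sqrt{\alpha_j}\,h_{\alpha-e_j,\beta},\qquad\bar\partial_jh_{\alpha\beta}=\sqrt{\beta_j}\,h_{\alpha,\beta-e_j}.
\end{equation}
The $h_{\alpha0}$ span the entire functions in $L^2(\gamma)$. If $P$ is the orthogonal projection onto them, \eqref{eq:hermite} gives the Gaussian case of H\"ormander's estimate:
\begin{equation}\label{eq:hormander}
\|(1-P)u\|_{L^2(\gamma)}^2\le\sum_j\|\bar\partial_ju\|_{L^2(\gamma)}^2 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:closure}}

Part (a) follows from the form of the density. For a translation by $c$, replace each $f(z)$ by $f(z-c)e^{z\cdot\bar c-|c|^2/2}$.

For the other parts, recall that the heterodyne outcome of a state $\tau$ satisfies
\[
\E\, e^{\xi\cdot\bar z-\bar\xi\cdot z}=e^{-|\xi|^2/2}\chi(\xi),\qquad\chi(\xi)=\Tr\big[\tau\, e^{\xi\cdot a^\dagger-\bar\xi\cdot a}\big].
\]
Let $a_0$ be an additional mode in the vacuum. We suppress the coordinates that are not changed.

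For (b), the singular value decomposition reduces the claim to multiplying $z_1$ by $t\ge1$. The operator $c=ta_1+\sqrt{t^2-1}\,a_0^\dagger$ satisfies $[c,c^\dagger]=1$, so it defines a mode. Its heterodyne outcome has characteristic function $e^{-t^2|\xi|^2/2}\chi(t\xi)$, which is that of $tz_1$.

For (c), take $c=a_1+\beta a_2^\dagger+\beta a_0$, so that again $[c,c^\dagger]=1$. Its heterodyne outcome has characteristic function $e^{-(1+\beta^2)|\xi|^2/2}\chi(\xi,-\beta\bar\xi)$, which is that of $z_1+\beta\bar z_2$. \qed

\subsection{Proof of Lemma~\ref{lem:tail}}

Let $S$ be a bounded subset of $\{\psi\le\mu-t\}$ of positive measure. The operator $P1_SP$ is positive and of trace class. Its largest eigenvalue $p$ bounds $\Pp(z\in S)$ for every Husimi vector $z$. Let $f$ be a corresponding unit eigenvector, so that $P(1_Sf)=pf$ and $\|1_Sf\|^2=p$.

Since $pf(z)=\int_Se^{z\cdot\bar w}f(w)\,\mathrm d\gamma(w)$, the function $f$ and its derivatives grow at most exponentially. We can thus apply \eqref{eq:hormander} to $\psi f$. As $\bar\partial(\psi f)=f\bar\partial\psi$ and $|\bar\partial\psi|\le L/2$, we get $\|(1-P)(\psi f)\|\le L/2$. Hence
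\[
(\mu-t)p\ \ge\ \langle1_Sf,\psi f\rangle=p\langle f,\psi f\rangle+\langle1_Sf,(1-P)(\psi f)\rangle\ \ge\ p\mu-\sqrt p\,L/2 .
\]
So $p\le L^2/(4t^2)$, and the first claim follows by exhausting $\{\psi\le\mu-t\}$.

Integrating it gives $\E(\mu-\psi(z))_+\le\int_0^\infty\min\{1,L^2/(4t^2)\}\,\mathrm dt=L$. Choose $z$ with $\E\psi(z)\le\mu+L$. Then $\E(\psi(z)-\mu)_+\le2L$, and Markov's inequality gives the second claim. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}

On the finite-dimensional space of homogeneous polynomials of degree $m$, let $(\pi(T)f)(Q)=f(QT)$ for $T\in\C^{d\times d}$. For a bounded real function $h$ of a subspace, put $\langle f,g\rangle_h=\int h(\ran V)\bar fg\,\mathrm dV$. The identity
\[
\langle\pi(T)f,g\rangle_h=\langle f,\pi(T^\dagger)g\rangle_h
\]
holds for unitary $T$ by invariance. Both sides are polynomials in the entries of $\bar T$, so it holds for all $T$.

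A Ginibre matrix is the product of a Haar isometry and an independent positive matrix $T$. The operator $\mathsf C=\E\,\pi(T^2)$ is symmetric for every form $\langle\cdot,\cdot\rangle_h$, and
\[
\int h(\ran Q)\,|F(Q)|^2\,\mathrm d\gamma(Q)=\E\langle\pi(T)F,\pi(T)F\rangle_h=\langle F,\mathsf CF\rangle_h .
\]
Taking $h=1$ shows that $\langle\cdot,\cdot\rangle_1$ is an inner product for which $\mathsf C$ is positive definite. The operator $\mathsf C^{-1/2}$ is a real polynomial in $\mathsf C$, so it is also symmetric for every form. With $F=\mathsf C^{-1/2}f$ the last display equals $\langle f,f\rangle_h$ for all $h$. Thus $|F|^2\gamma$ is a probability measure with the required law of the range. By homogeneity, $\|Q\|_2^2$ has the Gamma distribution of shape $m+dD$ under it. \qed

\subsection{An Anderson-type inequality}

The proof of the next lemma follows the semigroup argument of \cite{BC}, adapted to rotations with unequal speeds.

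\begin{lemma}\label{lem:anderson}
Let $\mathcal P$ be a set of pairs $p<q$ in $[n]$, with weights $s_{pq}>0$. For $y\in\C^{\mathcal P}$, let $H(y)$ be the Hermitian matrix with entries $s_{pq}y_{pq}$ at the positions in $\mathcal P$, their conjugates at the transposed positions, and zeros elsewhere. If $y$ is Husimi, $g$ is standard Gaussian and $H_0$ is any Hermitian matrix, then
\[
\E\|H(y)+H_0\|_1\ge\E\|H(g)\|_1 .
\]
\end{lemma}

\begin{proof}
By adjoining independent Gaussian coordinates and letting their weights tend to zero, we may assume that $\mathcal P$ contains all pairs. By translating $y$, we may then assume that $H_0$ is diagonal. Write $j$ for a pair $(p,q)$ and put $m_j=q-p>0$. The function $\varphi(y)=\|H(y)+H_0\|_1$ is convex and Lipschitz. It is invariant under the rotations $y_j\mapsto e^{im_j\phi}y_j$, which conjugate the matrix by a diagonal unitary.

We claim that, for every entire $f\in L^2(\gamma)$,
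\begin{equation}\label{eq:corr}
\int\varphi|f|^2\,\mathrm d\gamma\ge\int\varphi\,\mathrm d\gamma\int|f|^2\,\mathrm d\gamma .
\end{equation}
Averaging over the rotations replaces $|f|^2$ by $\sum_k|f_k|^2$, where $f_k$ collects the monomials $y^\alpha$ with $m\cdot\alpha=k$. Each $f_k$ is a polynomial, so we may assume that $f$ is one.

For $t>0$ let
\[
\varphi_t(y)=\E\,\varphi\big((e^{-m_jt}y_j+\sqrt{1-e^{-2m_jt}}\,g_j)_j\big).
\]
This function is smooth and convex, so the matrix $(\partial_j\bar\partial_k\varphi_t)_{jk}$ is positive semidefinite. For $u=|f|^2$ we have $\partial_j\bar\partial_ku=\partial_jf\,\overline{\partial_kf}$. Writing $\varphi_{\alpha\beta}$ and $u_{\alpha\beta}$ for Hermite coefficients, we obtain from \eqref{eq:hermite}
\[
0\le\int\sum_{j,k}m_jm_k\,\partial_j\bar\partial_k\varphi_t\ \overline{\partial_j\bar\partial_ku}\ \mathrm d\gamma=\sum_{\alpha,\beta}(m\cdot\alpha)(m\cdot\beta)\,e^{-t\,m\cdot(\alpha+\beta)}\,\varphi_{\alpha\beta}\,\overline{u_{\alpha\beta}} .
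\]
The sum is finite, and by invariance $\varphi_{\alpha\beta}=0$ unless $m\cdot\alpha=m\cdot\beta$. Multiply by $4t$ and integrate, using $\int_0^\infty4tx^2e^{-2tx}\mathrm dt=1$ for $x>0$. The result is $\sum_{(\alpha,\beta)\ne(0,0)}\varphi_{\alpha\beta}\overline{u_{\alpha\beta}}\ge0$, which is \eqref{eq:corr}.

Hence $\E\varphi(y)\ge\E\varphi(g)$. Finally, $\E\varphi(g)=\frac12\E[\varphi(g)+\varphi(-g)]\ge\E\|H(g)\|_1$.
\end{proof}

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

The probe is a product of two states, each on $d\times d$ modes. The first is the coherent state of mean $\sqrt D\,\delta^{-1}\id$. Heterodyne detection returns $\sqrt D\,\delta^{-1}V$ plus a Ginibre matrix. With probability $1-o(1)$, the isometry $V_1$ in the polar decomposition of this outcome satisfies $V_1-V=O(\delta)$. Write $S_{\rm h}$ and $S_{\rm a}$ for the Hermitian and anti-Hermitian parts of a square matrix $S$. Since $(V_1^\dagger V)_{\rm h}=\id-\frac12(V-V_1)^\dagger(V-V_1)$, we have
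\[
V_1^\dagger V=\id+A+O(\delta^2),\qquad A=(V_1^\dagger V)_{\rm a}=O(\delta).
\]

The Wigner function of the second state is the law of
\[
S=\sqrt D\,\delta^{-3/2}\id+\big(\delta^{-1/2}G'_{\rm h}+\delta^{1/2}G'_{\rm a}\big)/\sqrt2,\qquad G'\text{ Ginibre}.
\]
In the modes given by an orthonormal basis $(B_k)$ of Hermitian matrices, this is a product of displaced squeezed states. Its mean photon number is at most $\E\|S\|_2^2=O(dD\delta^{-3})$, and that of the first state is $dD\delta^{-2}$.

Knowing $V_1$, measure the imaginary quadratures of the orthonormal modes $V_1B_k$ of the second received state. These commute, so by \eqref{eq:wigner} the outcome is distributed as
\[
\Big(V_1^\dagger VS+V_1^\dagger(\id-VV^\dagger)G/\sqrt2\Big)_{\rm a}=\sqrt D\,\delta^{-3/2}A+O(\sqrt{\delta D}).
\]
The estimate holds with probability $1-o(1)$. It uses $V_1^\dagger V=\id+O(\delta)$, $V_1^\dagger(\id-VV^\dagger)=O(\delta)$, $(G'_{\rm h})_{\rm a}=0$ and $\|G\|,\|G'\|=O(\sqrt D)$. Rescaling gives an anti-Hermitian matrix $\hat A=A+O(\delta^2)$. The isometry $\hat V=V_1e^{\hat A}$ is within $O(\delta)$ of $V$, and
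\[
\hat V^\dagger V=(\id-A+O(\delta^2))(\id+A+O(\delta^2))=\id+O(\delta^2).
\]
This proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:hard}}\label{app:hard}

\subsection{Choice of the base point}

For a probability vector $\sigma$ on $[d_B]$, let $\sigma^{(d)}$ be the probability vector on $[d]\times[d_B]$ with entries $\sigma_i/d$. Put $s=\lfloor r/d\rfloor\ge1$. We claim that some $\sigma$ supported in $[s]$ satisfies
\begin{equation}\label{eq:blocks}
\E\|X_{\sigma^{(d)}}\|_1\ge\Gamma(n,r)-2n/\sqrt{d_B}.
\end{equation}
Take a nonincreasing maximiser $\lambda$ in \eqref{eq:Gamma} and cut $[n]$ into $d_B$ consecutive blocks of length $d$. For $i\le s$, let $\sigma_i$ be proportional to the mass of block $i$. Then every entry of $\lambda$ in block $i+1$ is at most $\sigma_i/d$; for $i>s$ both vanish.

The first $d$ rows and columns of $X_\lambda$ form a matrix of rank at most $2d$. Deleting them lowers the expected trace norm by at most $\sqrt{2d}\sqrt{2n}=2n/\sqrt{d_B}$. The variances of the remaining matrix are entrywise at most those of a principal submatrix of $X_{\sigma^{(d)}}$. Now \eqref{eq:compare} gives \eqref{eq:blocks}.

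Regard $\cH_A\otimes\C^s$ as a subspace of $\cH_E$, and define
\[
V_0\ket v=\sum_{j\le s}\sqrt{\sigma_j}\,\ket j_B\otimes\big(\ket v\otimes\ket j\big)_E .
\]

\subsection{Lower bound on the expected error}

Let $(\rho,\Xi,Z)$ be admissible. Neither the formula for $V_0$ nor $\|\cdot\|_{\rm Choi}$ depends on a basis of $\cH_A$, so we work in an eigenbasis, $\rho^{-1/2}\ket a=b_a\ket a$. For $p=(a,i)$ and $q=(a',j)$ with $j\le s$, put $z_{pq}=(\bra i_B\otimes\bra{a',j}_E)Z\ket a$. The $(p,q)$ entry of the normalised Choi matrix of $\dot\Phi_{V_0}[Z\rho^{-1/2}]$ is
\begin{equation}\label{eq:entry}
\frac1d\big(b_a\sqrt{\sigma_j}\,z_{pq}+b_{a'}\sqrt{\sigma_i}\,\overline{z_{qp}}\big),
\end{equation}
where terms with a zero coefficient are absent.

If $i\ne j$, the vector $\ket i_B\otimes\ket{a',j}_E$ is orthogonal to $\ran V_0$. So the $z_{pq}$ with $i\ne j$ are part of an orthonormal system of coordinates on $\{Z:V_0^\dagger Z=0\}$. Condition on the other coordinates. This fixes the entries \eqref{eq:entry} with $i=j$, and the $z_{pq}$ with $i\ne j$ remain Husimi.

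Order the indices $(a,i)$ so that $\sqrt{\sigma_i}/b_a$ is nondecreasing. For $p<q$, the first coefficient in \eqref{eq:entry} is then at least the second. By Lemma~\ref{lem:closure}(c), the entries with $p<q$, $i\ne j$ and $\sigma_j>0$ can be written as $s_{pq}y_{pq}$, where $y$ is Husimi and
\[
s_{pq}=\frac1d\max\{b_a\sqrt{\sigma_j},\ b_{a'}\sqrt{\sigma_i}\}.
\]
The other entries with $p<q$ and $i\neq j$ vanish. Lemma~\ref{lem:anderson} gives
\[
\E\big\|\dot\Phi_{V_0}[Z\rho^{-1/2}]-\Xi\big\|_{\rm Choi}\ge F(b),
\]
where $F(b)$ is the expected trace norm of the Hermitian Gaussian matrix with standard deviations $s_{pq}$ for $i\ne j$ and zero entries for $i=j$.

This expectation is convex and nondecreasing in the $s_{pq}$, which are convex in $b$. So $F$ is convex. It is also symmetric in the $b_a$ and homogeneous of degree one. Since $\sum_ab_a^{-2}=1$, the mean of the $b_a$ is at least $\sqrt d$. Averaging over permutations therefore yields $F(b)\ge F(\sqrt d,\dots,\sqrt d)$.

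At this last point the Gaussian matrix is $X_{\sigma^{(d)}}$ with the entries $i=j$ removed. These entries have total variance $d$, so the matrix they form has expected trace norm at most $\sqrt{nd}=n/\sqrt{d_B}$. Together with \eqref{eq:blocks}, this proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:balance}}\label{app:balance}

\emph{Truncation.} Multiply column $q$ of $\wt Y$ by $\min\{1,(d\lambda_q)^{-1/2}\}$ to obtain $Y'$, and put $Y''=Y-Y'$. Let $X=X'+X''$ be the corresponding decomposition of \eqref{eq:XY}. At most $d$ of the $\lambda_q$ exceed $1/d$, so $Y''$ takes values in a fixed subspace of dimension at most $dd_B=n$. By \eqref{eq:compare}, $\E\|Y''\|=O(\sqrt n)$. If $\rho\ge\theta\id/d$, then \eqref{eq:Psi} and \eqref{eq:expand} give
\begin{equation}\label{eq:large}
\E\|\Psi_{X''}\|_\diamond\le2\sqrt{d/\theta}\ \E\|Y''\|=O(n/\sqrt{d_B}).
\end{equation}

\emph{The fixed point.} Let $\omega=\wt K\wt K^\dagger=((\rho^{\mathsf T})^{1/2}\otimes\id)\,C_{\Phi_{V_0}}((\rho^{\mathsf T})^{1/2}\otimes\id)$. In law, $X'$ is obtained from a GUE matrix of variance one by multiplying its entries, in an eigenbasis of $\omega$, by
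\[
h(\lambda_p,\lambda_q)=\min\{\max\{\lambda_p,\lambda_q\},1/d\}^{1/2}.
\]
This operation is the continuous function $h$ of the commuting operators of left and right multiplication by $\omega$. It therefore depends continuously on $\rho$, and depends on $V_0$ only through $\Phi_{V_0}$. By Brouwer's theorem on the compact convex set of states $\rho\ge\theta\id/d$, some $\rho$ satisfies
\[
\rho^{\mathsf T}=(1-\theta)\,\frac{\E\Tr_B|X'|}{\E\|X'\|_1}+\theta\,\frac{\id}{d}.
\]
By \eqref{eq:compare}, $\E\|X'\|_1\le\E\|X\|_1\le\Gamma$. Hence $\E\Tr_B|X'|\le\Gamma\rho^{\mathsf T}/(1-\theta)$.

\emph{The diamond norm.} Splitting $X'$ into its positive and negative parts writes $\Psi_{X'}$ as a difference of two completely positive maps whose sum is $\Psi_{|X'|}$. As in \cite{NPPZ}, it follows that
\begin{equation}\label{eq:diamond}
\|\Psi_{X'}\|_\diamond\le\big\|(\rho^{\mathsf T})^{-1/2}\,\Tr_B|X'|\,(\rho^{\mathsf T})^{-1/2}\big\|\le\frac{\Gamma}{1-\theta}+\frac d\theta\,\big\|\Tr_B|X'|-\E\Tr_B|X'|\big\| .
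\end{equation}
The absolute value is $1$-Lipschitz on Hermitian matrices for $\|\cdot\|_2$, and $h\le d^{-1/2}$. For a unit vector $v\in\cH_A$, the quantity $\Tr[(\ket v\bra v\otimes\id)|X'|]$ is thus a $\sqrt{d_B/d}$-Lipschitz function of the GUE matrix. Gaussian concentration and a union bound over a $\frac14$-net of the unit sphere, of size at most $9^{2d}$, give
\[
\E\big\|\Tr_B|X'|-\E\Tr_B|X'|\big\|=O(\sqrt{d_B}).
\]
The last term of \eqref{eq:diamond} therefore has expectation $O(d\sqrt{d_B})=O(n/\sqrt{d_B})$. Combining this with \eqref{eq:large} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

Fix an integer $b$ and a probability vector $\sigma$ on $[b]$. Put $v_{ij}=\max\{\sigma_i,\sigma_j\}$ and $n=db$. We use the limit law for Gaussian matrices with a variance profile \cite{Shl}. As $d\to\infty$, the expected spectral distribution of $X_{\sigma^{(d)}}$ converges in moments to a symmetric, compactly supported law $\nu_\sigma$. For $t>0$ it satisfies
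\begin{equation}\label{eq:dyson}
\int\frac{t\,\mathrm d\nu_\sigma(x)}{t^2+x^2}=\frac1b\sum_ig_i,\qquad\text{where } g_i>0\text{ and }\ \frac1{g_i}=t+\sum_jv_{ij}g_j .
\end{equation}
In particular $\E\|X_{\sigma^{(d)}}\|_1/n\to I(\sigma):=\int|x|\,\mathrm d\nu_\sigma(x)$.

\subsection{Existence of the limit}

The last convergence is uniform in $\sigma$. Indeed, if we build the matrices for $\sigma$ and $\sigma'$ from the same GUE matrix, their difference has expected trace norm at most $n\sqrt b\,\max_i|\sqrt{\sigma_i}-\sqrt{\sigma_i'}|$. Let $I_b=\max_\sigma I(\sigma)$. Since $\Gamma(n,n)$ is nondecreasing in $n$, inequality \eqref{eq:blocks} with $d_B=b$ gives
\[
I_b\le\liminf_{n\to\infty}\frac{\Gamma(n,n)}n\le\limsup_{n\to\infty}\frac{\Gamma(n,n)}n\le I_b+\frac2{\sqrt b}.
\]
As $b$ is arbitrary, the limit exists and $\sqrt\kappa=\sup_bI_b$.

\subsection{Lower bound on $\kappa$}

Take $b=2$ and $\sigma=(1,0)$. The equations \eqref{eq:dyson} read $1/g_1=t+g_1+g_2$ and $1/g_2=t+g_1$. They are solved by $g_2=1/u$, $g_1=u/(1+u^2)$ and $t=u^3/(1+u^2)$, with $u>0$. We use $|x|=\frac2\pi\int_0^\infty\frac{x^2}{t^2+x^2}\,\mathrm dt$ and substitute $u=\tan\phi$:
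\begin{align*}
I(\sigma)=\frac1\pi\int_0^\infty(g_1^2+2g_1g_2)\,\mathrm dt&=\frac1\pi\int_0^{\pi/2}(6\sin^2\phi-\sin^4\phi-2\sin^6\phi)\,\mathrm d\phi\\
&=\frac12\Big(3-\frac38-\frac58\Big)=1 .
\end{align*}
Thus $\kappa\ge1$.

\subsection{Upper bound on $\kappa$}

We first observe that
\begin{equation}\label{eq:free}
\frac12\int\log(t^2+x^2)\,\mathrm d\nu_\sigma(x)=\min_{g>0}\ \frac1b\sum_i\Big(tg_i+\frac12\sum_jv_{ij}g_ig_j-\log g_i-1\Big).
\end{equation}
Indeed, the function being minimised is strictly convex and coercive in the variables $\log g_i$, and its critical point is the solution of \eqref{eq:dyson}. So both sides have derivative $\frac1b\sum_ig_i$ in $t$, and both are $\log t+o(1)$ as $t\to\infty$.

Put $R_i=\sum_jv_{ij}$. Since $2g_ig_j\le g_i^2+g_j^2$, the right side of \eqref{eq:free} is at most the average over $i$ of $\min_{g>0}(tg+R_ig^2/2-\log g-1)$. By the same argument with one block, this minimum is the left side of \eqref{eq:free} for the semicircle law of variance $R_i$. That law has first absolute moment $\frac8{3\pi}\sqrt{R_i}$. Using $|x|=\frac1\pi\int_0^\infty\log(1+x^2/t^2)\,\mathrm dt$, we obtain
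\begin{equation}\label{eq:rows}
I(\sigma)\le\frac8{3\pi}\cdot\frac1b\sum_i\sqrt{R_i}.
\end{equation}

Order $\sigma$ decreasingly, and let $f$ be the probability density on $[0,1]$ equal to $b\sigma_i$ on the $i$-th of $b$ equal intervals. On that interval, $R(x)=\int_0^1f(\min\{x,y\})\,\mathrm dy$ equals $R_i$. Put
\[
c=4^{-1/3},\qquad w(x)=\max\{1-x,c\}^{-2},\qquad W(a)=\int_0^aw .
\]
Then $(1-a)W(a)\le a$, $W(1)=2/c-1$ and $\int_0^11/w=(1+2c^3)/3=1/2$.

The function $R$ depends linearly on $f$, and $f$ is a mixture of uniform densities on intervals $[0,a]$. For such a density, $R$ equals $1/a$ on $[0,a]$ and $1$ on $(a,1]$, so
\[
\int_0^1wR=\frac{1-a}{a}\,W(a)+W(1)\le\frac2c .
\]
The same bound follows for $f$. By the Cauchy--Schwarz inequality,
\[
\Big(\frac1b\sum_i\sqrt{R_i}\Big)^2\le\int_0^1\frac1w\int_0^1wR\le\frac1c=\sqrt[3]4 .
\]
With \eqref{eq:rows}, this gives $\kappa\le64\sqrt[3]4/(9\pi^2)$. \qed

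\end{document}
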